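# Approximating Potts MRFs by Optimal Expansion Moves: A Tight $k\log k$ Bound over All Label Schedules

Claude

*Autonomous unpublished manuscript*

## Abstract

On a Potts MRF with $k$ labels and nonnegative potentials, Fast-PD and α-expansion perform one optimal expansion move per max-flow, and they terminate within a factor 2 of the optimum. We determine how many such moves a constant-factor approximation requires in the worst case. We construct polynomial-size instances on which every sequence of $tk$ optimal expansions, started from a constant labeling or (with probability 0.99) from a random one, ends at least a factor $k\,2^{-O(t)}$ from the optimum. This holds even if the labels are selected with full knowledge of the instance. One pass over the labels followed by independent random labels attains expected ratio at most $2+ke^{1-t}$. Hence $\Theta(k\log k)$ moves are necessary and sufficient for any fixed expected ratio above 2. A deterministic sequence fixed before the instance needs $\Omega(k^{3/2})$ moves, and $\Omega(k^2)$ if it consists of complete passes. Freshly shuffled passes need only $k^{1+o(1)}$ moves.

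## I. Introduction

Stereo matching, restoration and segmentation are commonly solved by minimizing the energy of a discrete Markov Random Field (MRF). The input is a graph $(\mathcal V,\mathcal E)$ and a set of $k$ labels, and each node $p$ must receive a label $x_p$. Throughout this paper the energy is of Potts type:

$$E(x)=\sum_{p\in\mathcal V}\theta_p(x_p)+\sum_{pq\in\mathcal E}w_{pq}[x_p\ne x_q],\qquad \theta_p\ge0,\quad w_{pq}>0. \tag{1}$$

We write OPT for its minimum and call $E(x)/\mathrm{OPT}$ the *ratio* of $x$.

A *$c$-expansion* of $x$ gives label $c$ to some nodes and leaves the others alone. To *call* $c$ is to replace $x$ by a $c$-expansion of minimum energy, with ties broken arbitrarily. A call takes one max-flow. The α-expansion algorithm [2] is a sequence of calls. So is the Fast-PD algorithm of Komodakis, Tziritas and Paragios on any metric MRF [1, Theorem 5]. We refer to the sequence of called labels as the *schedule*. Both algorithms arrange it in *outer iterations*, each of which calls every label once.

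Fast-PD reuses dual variables to make individual max-flows cheap. Its worst-case guarantee, ratio 2 for (1), applies at termination, although the experiments in [1] show good ratios much earlier. Further savings might therefore come from stopping early and choosing the labels well. This suggests two questions:

- Can some rule for choosing labels always reach a constant ratio with $O(k)$ max-flows?
- Can a schedule fixed in advance be as good as the best rule?

We answer both negatively. Our contributions are the following.

**A lower bound for all schedules:** On suitable instances, every schedule of $tk$ calls from a constant or random start leaves ratio $k\,2^{-O(t)}$ or more (Theorem 1). Even ratio $k^{0.99}$ thus requires $\Omega(k\log k)$ calls.

**A polynomial penalty for predetermined schedules:** For each schedule of $tk$ calls and each such start, some instance leaves ratio $\Omega(k/t^2)$. For $t$ outer iterations, with possibly different orders, this improves to $\Omega(k/t)$ (Theorem 2). For random starts, both theorems hold with probability 0.99.

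**Guarantees for random schedules:** One outer iteration followed by independent sampling matches Theorem 1 up to a constant factor in the number of calls (Theorem 3). Shuffling the labels in every outer iteration reaches any fixed expected ratio above 2 in $2^{O(\sqrt{\log k})}$ outer iterations (Theorem 4). Neither bound depends on the graph, the potentials or the start.

The lower bounds count optimal expansions of the given energy. They do not cover other uses of max-flow, and they do not count augmenting paths.

Section II discusses related work, and Section III develops the common tools. Sections IV and V present the lower bounds, Section VI the upper bounds, and Section VII concludes. The longer proofs are in Appendices A–C.

## II. Related work

Boykov, Veksler and Zabih [2] introduced expansion moves and proved the factor 2 for their local minima. Komodakis and Tziritas [3] obtained it through the primal-dual schema, on which [1] builds. Kleinberg and Tardos [4] reached the same factor by LP rounding, and improving it by a constant independent of $k$ is Unique-Games-hard [5]. Lang, Sontag and Vijayaraghavan [6] showed that every expansion minimum is a global optimum of a perturbed instance. These results concern the quality of the final solution.

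The closest analysis of the number of moves is due to Gupta and Tardos [7]. They showed that randomly chosen interval moves reduce the excess energy geometrically, which gives a bound logarithmic in the initial energy. Theorem 3 is their argument, applied to the inequality of [2] and preceded by an elementary lemma that removes the dependence on the start. Its role here is to show that Theorem 1 is tight.

Batra and Kohli [8] select the next label from local primal-dual gaps and report practical speedups. Theorem 1 limits every selection rule of this kind. We know of no earlier superlinear lower bound that holds for all schedules. Gridchyn and Kolmogorov [9] use $O(\log k)$ max-flows for a different task, finding part of an optimal Potts labeling. In continuous optimization, Sun and Ye [10] separated cyclic from randomized coordinate descent. Theorems 2–4 give a separation in the same spirit against every predetermined order.

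Two of our devices are standard: weights on separate scales, as in local search reductions [11], and a union bound over independent random copies of an instance.

## III. Controlling expansion moves on a path

### A. Starting labelings

A *standard start* is either a constant labeling or the *random start*, in which nodes receive independent uniform labels. It suffices to study constant starts.

**Lemma 1.** *An MRF can be enlarged polynomially, without changing OPT, so that the following holds with probability at least 0.99 over the random start. Whichever label $c$ is called first, the result is the constant labeling $c$, and the rest of the run is a run of the original MRF.*

*Proof.* Attach to each node $\lceil\log_2(100|\mathcal V|)\rceil$ leaves with zero singleton potentials, using edges heavier than $\max_xE(x)$. With probability at least 0.99, none of these stars is initially monochromatic. The constant labeling $c$ is then the only $c$-expansion that cuts no heavy edge. No later call cuts one. □

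### B. Walls and intervals

Distinguish one label $\bot$. A *path MRF* is a path with unit edge weights, whose two end nodes permit only $\bot$, at cost 0. Each inner node has a *list* of labels other than $\bot$ that cost 0, and it pays 3 for $\bot$. All remaining labels are *forbidden*. This means that their cost exceeds the energy of the constant labeling $\bot$, including the terms added below, so a run from that labeling never uses them.

A *wall* is an edge whose ends have different labels. A *segment* is a maximal run of equally labeled nodes. An *interval* of a label $c\ne\bot$ is a maximal run of nodes whose lists contain $c$. We write $\omega(I)$ for the number of walls with at least one end in $I$. To *paint* an interval of $c$ is to give all its nodes the label $c$.

**Lemma 2.** *In a path MRF, a call of $\bot$ changes nothing. A call of $c\ne\bot$ acts independently on the intervals $I$ of $c$ and removes $\bot$ from them. Moreover:*

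1. *If $I$ contains $\bot$ or $\omega(I)\ge2$, painting $I$ is optimal.*
2. *If $I$ contains no $\bot$ and $\omega(I)\le2$, leaving $I$ unchanged is optimal. It is the only optimal choice if $\omega(I)\le1$.*

*Proof.* Relabeling one node affects at most two walls, while $\bot$ costs 3. This gives the claims about $\bot$. Distinct intervals of $c$ have disjoint sets of incident edges. The two nodes flanking $I$ cannot carry $c$, so $\omega(I)\ge2$ whenever $c$ occurs in $I$. Painting gives $\omega(I)=2$. □

Thus, once $\bot$ has left the inner nodes, energy is lost only when three walls meet one interval of the called label. With two walls, a call can move a wall at no cost. Our constructions use such moves to carry walls away from labels that would erase them.

### C. Scripts

A *script* consists of labels $\sigma_1,\dots,\sigma_T\ne\bot$ with $\sigma_j\ne\sigma_{j+1}$, and labelings $y^0,\dots,y^T$ that use list labels on all inner nodes. Each $y^j$ must be a $\sigma_j$-expansion of $y^{j-1}$, possibly equal to it. During a run, the *counter* $\tau$ starts at 0 and increases by one whenever $\sigma_{\tau+1}$ is called.

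**Lemma 3.** *Given a path MRF and a script, one can add $T$ nodes and terms of the form (1), of total value less than 1 on labelings without forbidden labels, with the following effect. In any run from the constant labeling $\bot$, each call produces on the path an expansion $x'$ that is optimal for the path MRF. Furthermore, if $\tau$ is the counter after the call, no different optimal expansion arises from $x'$ by changing some nodes $p$ to $y^\tau_p$.*

*Proof.* Add nodes $v_1,\dots,v_T$, where $v_j$ permits only $\bot$ and $\sigma_j$. Let $u_j$ indicate that $v_j$ has label $\sigma_j$, and put $u_0=1$. A unit edge $v_{j-1}v_j$ costs $u_{j-1}+u_j-u_{j-1}u_j$. So edges of weight $2\lambda$ and singleton terms in $[0,3\lambda]$ realize, up to a constant,

$$H=\lambda\sum_{j=1}^Tu_j(1-2u_{j-1}),\qquad \lambda=\frac1{10T}.$$

Suppose that exactly $u_1,\dots,u_\tau$ equal 1. Switching any of them off increases $H$. A call of $c\ne\bot$ can switch on only indices with $\sigma_j=c$, no two of which are consecutive. Index $\tau+1$ contributes $-\lambda$, and any other contributes $+\lambda$. Minimizing $H$ therefore implements the counter.

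For an inner node $p$, let $J_p$ consist of 0 and all $j$ with $y_p^j\ne y_p^{j-1}$. Put

$$A_p^\tau(a)=\max\{j+1:\ j\in J_p,\ j\le\tau,\ y^j_p=a\},$$

with $\max\emptyset=0$. Charge $\eta$ for each label other than $y_p^0$ at $p$. For each positive $j\in J_p$, add an edge $pv_j$ of weight $\eta\,(A_p^j(\sigma_j)-A_p^{j-1}(\sigma_j))>0$. At counter $\tau$, these terms charge a label $a\ne\bot$ at $p$ a constant minus $\eta A_p^\tau(a)$. The unique minimizer is $y_p^\tau$.

Choose $\eta$ so that all these terms sum to less than $\lambda$. The added total is then below $5\lambda T+\lambda<1$. The path energy is integral, $H$ is a multiple of $\lambda$, and the two involve disjoint nodes. Hence a call minimizes both. All optimal expansions of the path have the same nodes labeled $\bot$, so the $\eta$-terms give the last claim. □

In particular, **if $y^\tau$ is an optimal choice on an interval, the call makes that choice.** After scaling, all potentials can be taken to be integers polynomial in $T$ and the length of the path. From now on every scripted path carries these added terms.

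**Lemma 4.** *Let $I$ be an interval of $c$ on which $y^0$ equals $c$. Suppose that some node of $I$ lies in no interval, of any label, that reaches outside $I$. While the counter is 0, a call of $c$ paints $I$, and subsequent calls do not change $I$.*

*Proof.* Any labeling without $\bot$ on $I$ has $\omega(I)\ge2$, because the segment through that node lies within $I$. So painting is optimal and is chosen. If a later call changed $I$, resetting $I$ to $c$ would give an expansion with $\omega(I)=2$ and no larger path energy. This contradicts Lemma 3. □

## IV. A lower bound for every schedule

We call an MRF *small* if its size and its integer potentials are bounded by a fixed polynomial in $k$.

**Theorem 1.** *There is a constant $C$ such that, for all integers $k\ge2$ and $t\ge1$, some small Potts MRF with $k$ labels has the following property. From every constant labeling, every schedule of $tk$ calls ends with ratio at least $kC^{-t}$. With probability at least 0.99, the same holds from the random start, simultaneously for all schedules.*

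The idea is to cut a path into $O(t)$ shells, each of which can be painted by one special label. The optimum is then $O(t)$. The first calls create a train of $\Omega(k)$ walls in the largest shell. A constant fraction of the labels have only short intervals, and these labels can push the train along but cannot erase it in bulk.

The train enters a new shell in each of $O(t)$ phases, shrinking by a factor 4 each time. If labels are assigned their roles at random, it survives each phase with constant probability. In a disjoint union of many copies, no schedule can catch all the trains. Appendix A gives the proof.

## V. Schedules fixed in advance

When the instance can depend on the schedule, the train need not shrink.

**Theorem 2.** *There is a constant $\gamma>0$ with the following property. For every schedule of $tk$ calls on $k\ge2$ labels and every standard start, there is a small Potts MRF on which the final ratio is at least $\gamma k/t^2$. If the schedule consists of $t$ outer iterations, the bound improves to $\gamma k/t$. For the random start, these bounds hold with probability at least 0.99.*

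A constant worst-case ratio therefore requires $\Omega(k^{3/2})$ calls in general, and $\Omega(k^2)$ calls when the schedule consists of outer iterations.

We cut the schedule into blocks, each containing many labels absent from the preceding block. These labels receive successively longer intervals, in their order of appearance. They remove the walls of one region one at a time and feed them into the next region without loss. Appendix B gives the proof.

## VI. Random schedules

Fix an optimal labeling $x^*$ and let $V_a=\{p:x_p^*=a\}$. For a node set $U$, let $E_U$ be the sum of the terms of (1) lying within $U$, and let $\partial U$ be the set of edges leaving $U$. Abbreviate $E_a=E_{V_a}$.

**Lemma 5.** *From any start, one outer iteration gives $E(x)\le k\cdot\mathrm{OPT}$.*

*Proof.* Number the labels in calling order. Let $x^j$ be the labeling after call $j$, and let $U_j=V_1\cup\dots\cup V_j$. One $j$-expansion of $x^{j-1}$ equals $x^{j-1}$ on $U_{j-1}$, equals $j$ on $V_j$, and equals $x^j$ elsewhere. Comparing it with $x^j$ gives

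$$E_{U_j}(x^j)\le E_{U_{j-1}}(x^{j-1})+E_j(x^*)+w(U_{j-1},V_j)+w(\partial U_j).$$

Sum over $j$. An edge between $V_a$ and $V_b$, with $a<b$, is counted $1+b-a\le k$ times. □

Let $g_a(x)$ be the decrease obtained by calling $a$ at $x$. Let $\partial_a(x)$ be the cost that $x$ pays on $\partial V_a$, and put $\beta_a=E_a(x^*)+w(\partial V_a)$. Expanding $a$ onto $V_a$, as in [2], shows that

$$g_a(x)\ge E_a(x)+\partial_a(x)-\beta_a,\qquad\text{where}\quad\sum_a\beta_a\le2\,\mathrm{OPT}. \tag{2}$$

**Theorem 3.** *For every Potts MRF and every start, one outer iteration followed by $(t-1)k$ independent uniformly random calls gives expected energy at most $(2+ke^{1-t})\,\mathrm{OPT}$.*

*Proof.* Summing (2) gives $\sum_ag_a(x)\ge E(x)-2\,\mathrm{OPT}$. After a random call, the expectation of $E-2\,\mathrm{OPT}$ is thus at most $1-1/k$ times its previous value. Combine this with Lemma 5. □

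Theorems 1 and 3 establish the bound $\Theta(k\log k)$. One can also keep the outer iterations of Fast-PD and randomize only their order. The argument above then fails, since the available gain may belong to labels already called in the current iteration. Appendix C handles this difficulty.

**Theorem 4.** *Let $0<\varepsilon\le1$, and let each outer iteration use an independent uniformly random order. For every Potts MRF and every start, the expected energy is at most $(2+\varepsilon)\,\mathrm{OPT}$ after $2^{O(\sqrt{\log k})}\varepsilon^{-1}\log(2/\varepsilon)$ outer iterations.*

## VII. Conclusions

From a standard start, no rule for selecting labels lets Fast-PD or α-expansion guarantee a constant ratio on Potts MRFs with $o(k\log k)$ moves. A simple random schedule attains this order, while every predetermined schedule is polynomially slower. Our constants are large and our instances are artificial, so these results are compatible with the fast progress observed on images.

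Two gaps remain. We give no upper bound for predetermined schedules. For shuffled outer iterations, the number needed for a fixed expected ratio above 2 lies between $\Omega(\log k)$ and $2^{O(\sqrt{\log k})}$.

## Appendix A: Proof of Theorem 1 about arbitrary schedules

We first build a template with few labels, and then distribute its roles among the $k$ actual labels.

**The template.** Fix integers $1\le R<M$. The inner nodes of the path are the integers in the *shells*

$$S_i=[4^i,4^{i+1}),\qquad M-R-1\le i\le M.$$

Besides $\bot$, there are three kinds of labels:

- a shell label $a_i$ for each $i$, listed exactly on $S_i$;
- *tile labels* $j\in\{0,1,2\}$, with $j$ listed at nodes $p\equiv j,j+1\pmod3$;
- a trigger $z$, listed nowhere on the path.

A *pair* is a segment $\{p,p+1\}$ with tile label $p\bmod3$. A *single* is a segment of one inner node. A labeling has shape $Y_u$ if:

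- the inner nodes below $u$ carry their shell labels;
- $[u,4u)$ consists of $u$ repetitions of a pair followed by a single;
- all later inner nodes form pairs.

Let $y^0$ have shape $Y_{4^M}$, with label 0 on its singles. Its pairs have label 1.

Two expansions lead from $Y_u$ to $Y_{u-1}$. First, label $u+1\bmod3$ paints

$$\{u+1,u+2\},\ \{u+4,u+5\},\ \dots,\ \{4u-2,4u-1\}.$$

Second, label $u+2\bmod3$ paints

$$\{u-1,u\},\ \{u+2,u+3\},\ \dots,\ \{4u-4,4u-3\}.$$

Every painted interval contains a single beforehand, so it has $\omega\ge2$. A tile interval has $\omega=3$ only if it consists of two singles. This happens only between the two expansions, when $u-1$ is the first node of a shell. The interval concerned is $\{u-1,u\}$, which the second expansion paints.

Put $\ell=6\cdot4^M$. The script begins with $\sigma_1=z$ and $y^1=y^0$. It continues with *phases* $i=M-1,\dots,M-R$, each of $\ell$ steps. Phase $i$ moves from $Y_{4^{i+1}}$ to $Y_{4^i}$ in $6\cdot4^i$ steps and leaves the labeling unchanged in its remaining steps. In every phase the script labels are $2,0,1,2,0,1,\dots$.

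A call belongs to phase $i$ if the script step being awaited belongs to phase $i$. The calls up to and including the first call of $z$ form the *opening*.

**Lemma A.1.** *Run the template from the constant labeling $\bot$ for at most $R\ell$ calls. Suppose that:*

- **(a)** *apart from calls of $\bot$, the schedule begins with one or more calls of 1, followed by 0;*
- **(b)** *$z$ is called, and the opening contains every $a_i$ with $i<M$ but not $a_M$;*
- **(c)** *no $a_i$ is called in phase $i$, $i-1$ or $i-2$.*

*Then the final energy is at least $4^{M-R}$.*

*Proof.* We first show that the opening ends at $y^0$. The first call of 1 paints all its intervals, and the first call of 0 removes the remaining inner occurrences of $\bot$.

During the opening, a call of 0 never changes the first node of a pair in $S_M$. Indeed, resetting that node to 1 would leave at most two walls at the interval of 0 containing it, contrary to Lemma 3. Thus $S_M$ agrees with $y^0$ after the first call of 0. It stays so: the only tile interval crossing its boundary belongs to label 0, and those inside it have $\omega\le2$.

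Each other shell has at least three nodes, and every interval through its second node lies within it. Lemma 4 therefore applies, and the opening ends at $y^0$.

We next claim that during phase $i$ the path agrees with $y^\tau$, except that some shells $S_j$ with $j\ge i+3$ may be painted with $a_j$. Call those shells *cleaned*. In phase $i$, the script has pairs on all inner nodes from $4^{i+2}$ onward, and these pairs respect shell boundaries.

Consider a tile call. An interval meeting a cleaned shell has $\omega\le1$, so it is unchanged. Every other interval has the same labels and walls as in the script. If the script now paints it, then $\omega\ge2$, and otherwise $\omega\le2$. In both cases Lemmas 2 and 3 give the scripted result.

Calls of $\bot$ and $z$ do not change the path. By (c), a call of $a_j$ has $j<i$ or $j\ge i+3$. In the first case $S_j$ already carries $a_j$. In the second, both boundary edges of $S_j$ remain walls, so painting $S_j$ is the unique optimal choice. This proves the claim.

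In phase $i$, the shell $S_{i+1}$ is therefore covered by segments of length at most two. They give at least $|S_{i+1}|/2\ge4^{M-R}$ walls. □

Let $\pi$ map the $k$ actual labels to template labels. The *$\pi$-copy* has the edges of the template and singleton potentials $\theta_p(\pi(\cdot))$.

**Lemma A.2.** *Applying $\pi$ to a run of the $\pi$-copy from a constant labeling gives a run of the template with the same energies.*

*Proof.* Call $x$ *coherent* if adjacent nodes with the same image under $\pi$ have the same label. The energy of $x$ is at least that of $\pi(x)$, with equality exactly when $x$ is coherent.

Let $x$ be coherent. Every $c$-expansion of $x$ maps to a $\pi(c)$-expansion of $\pi(x)$. Conversely, given such an expansion $y$, assign $c$ wherever $y$ equals $\pi(c)$ and retain $x$ elsewhere. This is a coherent $c$-expansion with image $y$. Hence every optimal $c$-expansion is coherent and has an optimal image. Constant labelings are coherent, so induction applies. □

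**Proof of Theorem 1.** The claim is trivial when $k\le C^t$, so we may assume that $k$ is large. Choose the largest $M$ with $\ell=6\cdot4^M\le k/720$, and put

$$R=\lceil2tk/\ell\rceil\le5760\,t.$$

If $R\ge M$, then $k\le C^t$ for a sufficiently large $C$. So assume $R<M$. In particular, $t=O(\log k)$.

Draw $\pi$ in two stages. First map the labels independently to $0,1,2,\bot$ with probabilities $\frac16,\frac16,\frac16,\frac12$. Then draw $R+3$ distinct labels uniformly from those mapped to $\bot$, and reassign them to $z$ and the shell labels. If fewer than $R+4$ labels were mapped to $\bot$, discard the copy. Painting all shells shows that a retained copy has optimum at most $R+4$.

Fix a constant starting label $c_0$ and a schedule of $tk$ calls. Append one outer iteration, which cannot increase the final energy. There are now at most $2tk\le R\ell$ calls, and every label occurs. Order the labels other than $c_0$ by their first call, and divide them into consecutive groups $\Gamma_1,\Gamma_2,\Gamma_3$ of nearly equal size. Put $D=\lfloor k/20\rfloor$. Consider three events of the first stage:

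1. $c_0$ maps to $\bot$, and the first two labels in this order map to 1 and 0 respectively.
2. Each $\Gamma_j$ has at least $k/7$ labels mapped to $\bot$.
3. From each position in the schedule, the images of the next $D$ distinct labels, if that many exist, contain $(2,0,1)^\ell$ as a subsequence.

Event 1 has probability $1/72$. Event 2 fails with probability $e^{-\Omega(k)}$. For event 3, scan the $D$ labels in order of first occurrence and match the periodic word greedily. The number of matches is binomial with mean $D/6$, whereas $3\ell\le k/240$. By a Chernoff bound and a union bound over positions, event 3 fails with probability $e^{-\Omega(k)}$. All three events therefore hold with probability at least $1/100$.

Condition on such a first stage. With probability at least $1/7$, the trigger is drawn from $\Gamma_2$. This determines the phases, since the counter ignores shell labels. By event 3, at most $D$ distinct labels are called in any three consecutive phases.

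Now require that $a_M$ be drawn from $\Gamma_3$ and every other $a_i$ from $\Gamma_1$, each outside the labels called in phases $i,i-1,i-2$. Each successive draw succeeds with conditional probability at least

$$\frac{k/7-D-R-3}{k}\ge\frac1{12}.$$

If all succeed, conditions (a)–(c) hold. By Lemmas A.1 and A.2, the copy thus ends with energy at least $4^{M-R}$ with probability at least

$$\rho=\frac{12^{-(R+3)}}{100}.$$

Take the disjoint union of $Z=\lceil8(tk+2)\ln k/\rho\rceil$ independent copies. A call acts optimally on each copy separately. For a fixed start and schedule, fewer than $Z\rho/2$ copies meet the conditions above with probability at most $e^{-Z\rho/8}\le k^{-tk-2}$. There are $k^{tk+1}$ choices of constant start and schedule, so some union works for all of them. Its final ratio is at least

$$\frac{\rho\,4^{M-R}}{2(R+4)}\ge kC^{-t}$$

for a suitable $C$, because $4^M=\Theta(k)$ and $R=O(t)$. Since $R<M$, the number $Z$ is polynomial in $k$ and the MRF is small. Finally apply Lemma 1, whose enlargement also preserves runs from constant labelings. □

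## Appendix B: Proof of Theorem 2 about predetermined schedules

**Lemma B.1.** *Let $6\le G\le k/13$. Suppose a schedule is divided into consecutive blocks $B_0,\dots,B_R$ with $R\ge1$, where $B_0$ contains at least $k/2$ distinct labels. Suppose every later block contains at most $k/6$ distinct labels, at least $G$ of which are absent from the preceding block. Then, for any constant start, some Potts MRF of size and potentials polynomial in $k$ and $R$ has final ratio at least $G/(3R+9)$.*

*Proof.* Let $\bot$ be the starting label, and choose two other labels $b,b'$ from $B_0$. Put $n=\lfloor G/3\rfloor$ and $L=3n$. The inner nodes form consecutive regions $O_1,\dots,O_{R+1}$ of $L$ nodes each.

*Labels.* From each $B_i$ with $i\ge1$, select $3n-3$ labels that are absent from $B_{i-1}$ and different from $\bot,b,b'$. Ordered by first call in $B_i$, they form *group $i$*.

For $2\le j\le R+1$, select a label $a_j$ that occurs in $B_0$ and avoids $B_{j-1}$, $B_j$, group $j+1$, and the labels $\bot,b,b',a_{j-1}$. Undefined objects are ignored. This is possible because $k/3+k/13+4<k/2$.

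In $y^0$, the region $O_1$ consists of $n$ segments of length three, labeled alternately $b$ and $b'$. Every other $O_j$ carries $a_j$. Each inner node lists its label in $y^0$, together with the group labels specified next.

*The script.* Group $i$ transfers walls from $O_i$ to $O_{i+1}$. Use coordinates in which $O_i=[1-L,0]$ and $O_{i+1}=[1,L]$, and call $(r,r+1)$ edge $r$. Before the transfer, $O_{i+1}$ is one segment, and the walls incident to $O_i$ lie on edges

$$0=o_0>o_1>\dots>o_n=-L.$$

Number these walls $0,\dots,n$. The $s$-th label of the group is listed on the *short* intervals $\{r,r+1\}$ with $1\le r\le L-2$ and $r\equiv1-s\pmod3$. Unless 3 divides $s$, it is also listed on one *long* interval:

$$[o_{m+1}+1,\,1]\ \text{ if } s=3m+1,\qquad [o_{m+1}+1,\,0]\ \text{ if } s=3m-1.$$

Our choice of labels ensures that different specified runs of the same label are never adjacent. They are therefore intervals in the sense of Section III.

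After step $s$ of the transfer, where $0\le s\le3n-3$, wall $m<n$ is to be on edge

$$r_m(s)=\begin{cases}o_m,&s<3m-1,\\ \lfloor(s-3m+1)/2\rfloor,&s\ge3m-1.\end{cases} \tag{3}$$

Wall $n$ stays fixed. Painting realizes these movements as follows.

- At step $3m-1$, the long interval moves wall $m$ from $o_m$ to 0.
- At step $3m+1$, the long interval moves it from 0 to 1.
- A later movement at step $s$ starts at $r=(s-3m-1)/2\equiv1-s\pmod3$. Wall $m+1$ is then on edge $r-1$, and edge $r+1$ is not a wall. Painting $\{r,r+1\}$ performs the movement.

Every painted interval has $\omega=2$ beforehand. At the end, $O_i$ is one segment. Counting its right boundary, $O_{i+1}$ has $n+1$ incident walls, of which the first two are on edges 0 and 2. The next transfer can therefore be defined in the same way. Concatenate the $R$ transfers into a script and apply Lemma 3.

*Block $B_0$.* No label of group 1 is called, so the counter stays at 0. The calls of $b,b'$ bring $O_1$ to its state in $y^0$, and no other list label of $O_1$ is called. For $j\ge2$, every interval through the second node of $O_j$ lies within $O_j$, because the long intervals entering $O_{j+1}$ begin at the third node of $O_j$ or later. Lemma 4 shows that $B_0$ ends at $y^0$.

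*Later blocks.* By the choice of groups, the counter advances during $B_i$ exactly at the first calls of the labels of group $i$. We show that every interval of a label called in $B_i$ has $\omega\le2$ in the current scripted labeling. Lemmas 2 and 3 then imply that the run follows the script.

First consider the intervals of group $i$. Each matters only from just before its own step onward. By (3), walls $m$ and $m+2$ are three edges apart whenever both are on nonnegative edges. So short intervals have $\omega\le2$.

The long interval of step $3m-1$ meets exactly walls $m$ and $m+1$ just before that step. Afterwards it can meet walls only on edges $o_{m+1}$ and 0. The long interval of step $3m+1$ meets exactly walls $m$ and $m+1$ just before and just after that step. From step $3m+2$ onward, it can meet walls only on edges 0 and 1.

Later transfers create no walls incident to these intervals, so the bound also holds for all earlier groups. Group $i+1$ is not called in $B_i$. An interval of a group $j\ge i+2$ can meet only the two boundary walls of $O_j$. The labels $a_i$ and $a_{i+1}$ are not called, and every region other than $O_i,O_{i+1}$ is one segment. Finally, no wall ever appears inside an interval of $b$ or $b'$. This covers all intervals.

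The final labeling thus has $n+R+1$ walls, as $y^0$ does. The last long interval of group 1 is all of $O_1$, so painting every region gives $\mathrm{OPT}\le R+3$. Since $n+1>G/3$, the lemma follows. □

**Proof of Theorem 2.** By Lemma 1 it suffices to treat constant starts. For the random start, use the first label of the schedule as the constant label; calling it on its own constant labeling changes nothing. By choosing $\gamma$ small, we may assume that $k$ is large and $k\ge1200t$.

If a label other than the starting one is never called, take a single node that pays 1 for that label and $k$ for all others. Its ratio is $k$.

Otherwise, consider the moment when $\lceil k/2\rceil$ distinct labels have been called. At least $k/2-2$ first calls remain. Divide the remaining schedule into at most $11t$ windows of at most $\lfloor k/10\rfloor$ calls. Some window contains at least $G=\lfloor k/(200t)\rfloor\ge6$ first calls. Let $B_1$ be that window, and let $B_0$ be everything before it.

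For $i\ge2$, let $B_i$ be the shortest following stretch with $\lfloor k/10\rfloor+(i-1)G$ distinct labels. Extend the schedule to complete the last block; this cannot increase the final energy. Each of these blocks has at least $G$ more distinct labels than its predecessor. We have $R\le11t$, so each has at most $k/10+11k/200<k/6$ distinct labels. Lemma B.1 gives ratio $\Omega(k/t^2)$.

Now suppose the schedule consists of $t$ outer iterations. Cut each into a first block of $\lfloor k/6\rfloor$ calls and ten further blocks of nearly equal size, about $k/12$. Blocks within an iteration have disjoint labels. The first block of an iteration exceeds the last block of the previous one by $k/12-O(1)$ labels. Merge all but the last block of the first iteration into $B_0$. Lemma B.1 applies with $G=\lfloor k/13\rfloor$ and $R\le11t$, and it gives ratio $\Omega(k/t)$. □

## Appendix C: Proof of Theorem 4 about shuffled outer iterations

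We use the notation of Section VI.

**Lemma C.1.** *Suppose $x'$ arises from $x$ by expansions with labels in $\Lambda$. For every set $Q$ of labels,*

$$\sum_{c\in\Lambda}g_c(x)\ge\sum_{a\in Q}\big(E_a(x)-2E_a(x')-\beta_a\big).$$

*Proof.* For each $c\in\Lambda$, let $x^c$ be obtained from $x$ by assigning $c$ to the nodes $p\in\bigcup_{a\in Q}V_a$ with $x'_p=c\ne x_p$. We bound $\sum_c(E(x^c)-E(x))$ term by term.

Take a term within some $V_a$, $a\in Q$, with value $v$ under $x$ and $v'$ under $x'$. If at most one $x^c$ affects it, it contributes $v'-v$. If two affect it, it is an edge of weight $v'$ and contributes at most $2v'-2v$. Both quantities are at most $2v'-v$. An edge between regions contributes at most its weight for each endpoint in $\bigcup_{a\in Q}V_a$. Now use $g_c(x)\ge E(x)-E(x^c)$. □

Put $J=\lceil\sqrt{\log_2(k+1)}\rceil$ and $q=2^J$, so that $q^J>k$.

**Lemma C.2.** *Let $x_0,\dots,x_k$ be the labelings of a shuffled outer iteration whose expected decrease is at most $\Delta$. Let $Q$ be any random set of labels with $\mathbb E\sum_{a\in Q}\beta_a\le\beta$. Put $f(s)=\mathbb E\sum_{a\in Q}E_a(x_s)$. Then, for $0\le s_0\le s_1\le k$,*

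$$f(s_0)\le q\,\big(f(s_1)+\beta+q\Delta\big).$$

*Proof.* Let $D_s$ be the expected decrease at call $s+1$. Given the past, each later label of the iteration is uniform among those not yet called. Hence the labels of calls $s+1,\dots,s'$ have expected total gain $(s'-s)D_s$ at $x_s$. Lemma C.1 holds for every outcome, so

$$f(s)\le2f(s')+\beta+(s'-s)D_s\qquad(s<s'). \tag{4}$$

Let $m_j$ be the minimum of $f$ over $s_0\le s\le\min(s_0+q^j-1,s_1)$. We claim that

$$m_j\le2m_{j+1}+\beta+q\Delta.$$

This is clear if $m_{j+1}=m_j$. Otherwise, $m_{j+1}$ is attained at some $s'\in[s_0+q^j,s_0+q^{j+1})$. One of the $q^j$ indices $s\in[s_0,s_0+q^j)$ has $D_s\le\Delta/q^j$, and (4) gives the claim. Iterate it, using $m_0=f(s_0)$ and $m_J\le f(s_1)$. □

**Proof of Theorem 4.** Consider two consecutive outer iterations from a fixed labeling, with total expected decrease $\Delta$. Put $\delta=\varepsilon/(20q^2)$ and $\beta=2\delta\,\mathrm{OPT}$.

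In the first iteration, some index $s\le\delta k$ has $D_s\le\Delta/(\delta k)$. Let $Q$ consist of the first $s$ labels called, and define $f$ as in Lemma C.2. Then $\mathbb E\sum_{a\in Q}\beta_a\le\beta$. The labels outside $Q$ have expected total gain $(k-s)D_s\le\Delta/\delta$ at $x_s$. Apply (2) to these labels, and use $\partial_a\le\beta_a$ for $a\in Q$. This gives

$$\mathbb E\,E(x_s)\le2\,\mathrm{OPT}+\Delta/\delta+f(s). \tag{5}$$

Let $Q'$ consist of the labels of $Q$ that are not among the first $\lfloor k/2\rfloor$ calls of the second iteration. Define $f'$ from $Q'$ and that iteration. By independence, $f'(0)\ge f(k)/2$.

For some $s'\le\lfloor k/2\rfloor$, call $s'+1$ of the second iteration has expected decrease at most $2\Delta/k$. No label of $Q'$ occurs among its first $s'$ calls, so (2) gives $f'(s')\le\beta+2\Delta$. Two applications of Lemma C.2, with $q\ge2$, now yield

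$$f(k)\le2f'(0)\le4q\beta+4q^2\Delta,\qquad f(s)\le5q^2\beta+5q^3\Delta.$$

Substitute into (5). Since calls never increase the energy, the expected energy after both iterations is at most

$$(2+\varepsilon/2)\,\mathrm{OPT}+K\Delta,\qquad K=15q^3/\varepsilon.$$

Let $\xi$ and $\xi'$ be the expected values of $E-(2+\varepsilon/2)\,\mathrm{OPT}$ before and after the two iterations. We have shown that $\xi'\le K(\xi-\xi')$, that is,

$$\xi'\le\Big(1-\frac1{K+1}\Big)\xi.$$

By Lemma 5, $\xi\le k\cdot\mathrm{OPT}$ after the first outer iteration of the run. A further $\lceil(K+1)\ln(2k/\varepsilon)\rceil$ pairs of iterations reduce it to at most $(\varepsilon/2)\,\mathrm{OPT}$. Since $q=2^{O(\sqrt{\log k})}$, the theorem follows. □
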